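\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\ind{\mathbf{1}}
\def\fdr{\mathrm{FDR}}
\def\fdp{\mathrm{FDP}}
\def\cfbh{\texttt{cfBH}}

\title{Selection by Prediction with Learned Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening pipelines often look for candidates that beat what has already been
measured. Conformal selection controls the false discovery rate (FDR) at level
$q$ when the outcome threshold is set in advance. We determine what happens when
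the threshold is computed from the calibration data. Control holds for every
monotone score exactly when the threshold rule is stable, a property shared by
order statistics, Pareto frontiers and convex hulls. For an arbitrary rule,
i.i.d.\ data and a fixed score, we find the worst-case FDR exactly: it is at most
$\pi^2q/6$, and this constant is sharp. For the more powerful clipped score the
worst case is $q\log(1/q)+O(q)$, and even the sample mean breaks control. Under
exchangeability alone, these two worst cases rise to $q\log(1/q)+O(q)$ and to
one. With $\nu$ test units per calibration unit, the worst case for the clipped
score is asymptotic to $q\log(1/q)/\{\nu\log(1+1/\nu)\}$. Finally, we give
corrected p-values that restore finite sample control at a vanishing cost.
\end{abstract}

\section{Introduction}

In a screening campaign, what counts as a good outcome is often decided only
after the first measurements are in. The same measurements are then used to
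calibrate a prediction model, which shortlists the remaining candidates.

Formally, we observe calibration data $Z_i=(X_i,Y_i)\in\cX\times\RR$,
$i=1,\dots,n$, and the covariates of test units $Z_{n+1},\dots,Z_{n+m}$. Given
thresholds $c_1,\dots,c_m$, we look for units with $Y_{n+j}>c_j$. The error of a
shortlist $\cR\subseteq\{1,\dots,m\}$ is measured by
\begin{equation}\label{eq:fdr}
\fdr=\EE[\fdp],\qquad
\fdp=\frac{\sum_{j=1}^m\ind\{j\in\cR,\ Y_{n+j}\le c_j\}}{1\vee|\cR|}.
\end{equation}
The procedure \cfbh\ of \citet{jin2023} guarantees $\fdr\le q$ for any prediction
model. Its authors caution that the threshold should not depend on the
calibration data, since the guarantee might then fail. This paper asks when it
fails, and by how much. The question arises in several applications.

\paragraph{Drug discovery.}
A hit is commonly defined relative to the compounds assayed so far, for instance
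as one that beats the tenth best. The assayed compounds are also the calibration
data.

\paragraph{Materials design.}
A new composition is of interest if it improves on the convex hull of the known
formation energies, or on the known frontier between cost and performance. The
threshold is then a function of the covariates, built from the labeled data.

\paragraph{Interactive screening.}
An analyst may run the procedure at several thresholds and keep the most
ambitious one that still yields a useful shortlist.

\medskip
Sample splitting does not settle these cases. A threshold computed from part of
the data defines different hypotheses: a material that improves on half of the
known materials need not be an improvement at all.

\subsection{Why a guarantee for every fixed threshold is insufficient}
\label{sec:why}

Take $n=9$, $m=1$ and $q=0.1$. Let the outcomes be uniform on $[0,1]$ and let the
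model predict them perfectly. We use the clipped score recommended by
\citet{jin2023}. At threshold $\tau$, it selects the test unit unless some
calibration unit has an outcome at most $\tau$ and a prediction at least as large
as that of the test unit. For each fixed $\tau$ the FDR is at most $0.1$.

Now place $\tau$ at a natural break in the data. The calibration outcomes cut
$[0,1]$ into ten gaps, and we put $\tau$ just below the upper end of the widest.
A test outcome that lands in this gap, below $\tau$, is selected and is a false
discovery. The FDR is therefore essentially the mean length of the widest gap,
\[
\frac1{10}\Big(1+\frac12+\dots+\frac1{10}\Big)\approx0.293.
\]
The data are i.i.d., the model is perfect and the threshold ignores the test
data, yet the error rate has nearly tripled.

\subsection{The price of a learned threshold}

Table~\ref{tab:main} summarizes our results. The price depends on the rule that
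produces the threshold, on the score, and on the sampling model. It separates the
i.i.d.\ and exchangeable models, which carry the same guarantee when thresholds
are set in advance. It also shows that clipping, which improves power for a preset
threshold, carries a risk for a learned one.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{l|l|c|c|c}
\hline
Rule & Data & Fixed score & Clipped score & Theorem\\
\hline
stable & exchangeable & at most $q$ & at most $q$ & \ref{thm:stable}\\
arbitrary & i.i.d. & $\sim\pi^2q/6$ & $q\log(1/q)+O(q)$
 & \ref{thm:fixed}, \ref{thm:clip}\\
arbitrary & exchangeable, $m/n\to\nu$ & at most $2q/\psi(\nu)$
 & $\sim q\log(1/q)/\psi(\nu)$ & \ref{thm:exfixed}, \ref{thm:exclip}\\
arbitrary & exchangeable & $q\log(1/q)+O(q)$ & $1$
 & \ref{thm:exfixed}, \ref{thm:exclip}\\
\hline
\end{tabular}
\caption{Worst-case FDR of \cfbh\ with a threshold learned from the calibration
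data. Here $\psi(\nu)=\nu\log(1+1/\nu)$, and $\sim$ refers to $q\to0$.}
\label{tab:main}
\end{table}

\subsection{Related work}

Several papers allow data reuse in conformal selection. \citet{bai2024} choose
and train the score on the calibration data under invariance conditions, and
\citet{gui2025} update it interactively. \citet{zhu2026} choose the FDR level
post hoc. In these works the hypotheses do not move with the calibration data.
\citet{liao2026} define success by rank within the test pool, so their threshold
is an unobserved function of the test outcomes. To our knowledge, the FDR of
\cfbh\ with calibration-dependent thresholds has not been studied.

A second line of work bounds conformal p-values uniformly over all cutoffs, with
high probability \citep{bates2023,gazin2024,song2026}. For a fixed score, such
envelopes yield more conservative procedures that tolerate learned thresholds.
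They do not identify the error rate of \cfbh\ itself. They also do not cover the
clipped score, whose calibration values change with the threshold. Our second
correction in Section~\ref{sec:correct} extends the envelope idea to that case.

We borrow several tools. The upper bound in Theorem~\ref{thm:stable} adapts the
leave-one-out argument of \citet{jin2023}. Stability is related to the invariance
conditions of \citet{bai2024} and to stable sample compression
\citep{bousquet2020}. The logarithmic bound in Theorem~\ref{thm:exfixed}, and the
idea of its matching example, come from the FDR-linking theorem of \citet{su2018}.
\citet{katsevich2019} bound the FDR of a knockoff procedure by the expected
supremum of a ratio of counts, and Theorem~\ref{thm:fixed} follows the same
strategy. The law of the largest running mean of exponential variables, which
underlies $\pi^2/6$, is given by \citet{cheliotis2019}.

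\section{Methodology}

\subsection{Conformal selection with a threshold rule}

Write $N=n+1$, and let $\cD$ be the unordered calibration data. A
\emph{threshold rule} maps $\cD$ to a function
$c_\cD\colon\cX\to[-\infty,\infty)$, and we set $c_j=c_\cD(X_{n+j})$
in~\eqref{eq:fdr}. A unit $(x,y)$ is \emph{null} if $y\le c_\cD(x)$. The rule is
\emph{scalar} if $c_\cD$ is a constant $\tau(\cD)$. All maps are assumed
measurable. The prediction model $\hat\mu$ is trained separately and treated as
given.

For each threshold function $c$, let $V_c(x,y)\in[-\infty,\infty]$ be a score that
is \emph{monotone}, meaning nondecreasing in $y$. Two cases are of main interest.
\begin{itemize}
\item A \emph{fixed} score does not depend on $c$. An example is the residual
$y-\hat\mu(x)$.
\item The \emph{clipped} score for a scalar threshold is $V_\tau(x,y)=s(x)$ if
$y\le\tau$ and $V_\tau(x,y)=+\infty$ otherwise, where $s=-\hat\mu$.
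\end{itemize}
With $c=c_\cD$, we use the non-randomized conformal p-values
\begin{equation}\label{eq:p}
p_j=\frac{1+\sum_{i=1}^n\ind\{V_c(X_i,Y_i)\le V_c(X_{n+j},c_j)\}}{N}.
\end{equation}
Algorithm~\ref{alg} passes them to the BH procedure \citep{bh1995}. It is \cfbh\
run as if the threshold had been preset.

\begin{algorithm}[h]
\caption{\cfbh\ with a learned threshold}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Calibration data $\cD$, test covariates, threshold rule, monotone scores
$V_c$, level $q\in(0,1)$.
\STATE Set $c=c_\cD$ and compute $p_1,\dots,p_m$ by~\eqref{eq:p}.
\STATE Find the largest $r\in\{0,\dots,m\}$ such that at least $r$ p-values are at
most $qr/m$.
\ENSURE $\cR=\{j\colon p_j\le qr/m\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Finite sample FDR control for stable rules}

Exchanging a test unit with a calibration unit can move the threshold. This
matters only when the test unit is null, which suggests the following definition.

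\begin{definition}
For a multiset $B=\{z_1,\dots,z_N\}$ with $z_i=(x_i,y_i)$, let $J(B)$ be the
number of distinct functions in
\[
\big\{c_{B\setminus z_i}\colon\ y_i\le c_{B\setminus z_i}(x_i)\big\}.
\]
The rule is \emph{stable} if $J(B)\le1$ for every $B$.
\end{definition}

\begin{theorem}\label{thm:stable}
If $Z_1,\dots,Z_{n+m}$ are exchangeable, then for any monotone scores $V_c$,
\[
\fdr\le q\,\EE\big[J(\{Z_1,\dots,Z_{N}\})\big].
\]
Conversely, let $B$ have distinct covariates, let the data be a uniformly random
ordering of $B$, and let $m=1$ and $q=1/N$. Then there are monotone scores $V_c$
for which $\fdr=qJ(B)$.
\end{theorem}

Thus, on data with distinct covariates, stability is necessary and sufficient for
FDR control with every score. All proofs are in Appendix~\ref{app}.

Stability is often easy to check. Suppose that a rule is defined for data sets of
any size and is unchanged by adding a null unit:
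\begin{equation}\label{eq:absorb}
c_{\cD\cup\{(x,y)\}}=c_\cD\qquad\text{whenever }y\le c_\cD(x).
\end{equation}
Then every function counted by $J(B)$ equals $c_B$, so the rule is stable.

\begin{example}[Order statistics]
The $r$-th largest calibration outcome obeys~\eqref{eq:absorb}. So does the rule
that compares each unit with the $r_g$-th largest outcome in its own group $g$,
such as its binding target. The ranks are fixed in advance, and the threshold is
$-\infty$ in a group with too few units.
\end{example}

\begin{example}[Pareto frontiers and convex hulls]
Let $w(x)\in\RR^d$ be an observed vector of costs or a composition. With
$\max\varnothing=-\infty$ and $\preceq$ the coordinatewise order, consider
\begin{align*}
c_\cD(x)&=\max\{Y_i\colon w(X_i)\preceq w(x)\},\\
c_\cD(x)&=\max\Big\{\sum_i\alpha_iY_i\colon \alpha_i\ge0,\ \sum_i\alpha_i=1,\
\sum_i\alpha_iw(X_i)=w(x)\Big\}.
\end{align*}
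Both rules obey~\eqref{eq:absorb}. One can therefore shortlist candidates that
improve on the frontier of all calibration data, with FDR at most $q$. The
vertices of the frontier are determined by $c$, so the score may use them. For
instance, set $V_c(x,y)=+\infty$ if $y>c(x)$ or $w(x)$ is the location of a
vertex, and $V_c(x,y)=c(x)-\hat\mu(x)$ otherwise. This treats the calibration
units that define the frontier as successes.
\end{example}

The sample mean is not stable. Its p-values are individually valid, but FDR
control fails even for i.i.d.\ data.

\begin{prop}\label{prop:mean}
Let the data be i.i.d., let $\tau$ be the mean calibration outcome, and use the
clipped score. Then $\PP(p_j\le t,\ Y_{n+j}\le\tau)\le t$ for all $t\in[0,1]$.
However, for each $q<1/2$, the supremum of the FDR over $n$, $m$, the model and
the distribution is at least
\[
q\Big\{1+\frac{1-q}{e(1+2q)}\Big\}.
\]
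\end{prop}

\subsection{Arbitrary rules with i.i.d.\ data}

We now drop all conditions on the rule. For a fixed score, the inflation is
bounded by a universal constant.

\begin{theorem}\label{thm:fixed}
Suppose the data are i.i.d.\ and the score is fixed and monotone. For every
threshold rule,
\[
\fdr\le\Phi(q):=\int_0^1\min\Big\{1,\ \frac{q\log(1/u)}{1-u}\Big\}\,du
\le\frac{\pi^2}{6}\,q .
\]
For each $q\in(0,1)$, the supremum of the FDR over $n$, $m$, distributions, fixed
monotone scores and scalar rules equals $\Phi(q)$.
\end{theorem}

By monotone convergence, $\Phi(q)/q\to\pi^2/6$ as $q\to0$. Hence running \cfbh\ at
level $6q/\pi^2\approx0.608\,q$ is safe however the threshold was learned, and no
larger constant works for all $q$.

The reason for the bound is that a fixed score ranks the calibration units in one
way only. The threshold can influence where BH stops along this ranking, but
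cannot change the ranking. The clipped score removes the units above the
threshold, so each threshold offers a different list. The example of
Section~\ref{sec:why} exploits this freedom, and it is nearly the worst possible.

\begin{theorem}\label{thm:clip}
Suppose the data are i.i.d., the score is clipped, and $s(X)$ has no atoms. For
every scalar rule,
\[
\fdr\le q\{\log(1/q)+3\}.
\]
For each $q\in(0,1)$ there is an example with $m=1$ and $\fdr\ge q\log(1/q)$. If
$1/q$ is an integer, then for every $m$ there is an example with $N=m/q$ and
$\fdr\ge q\{\log(1/q)-\log\log(1/q)-O(1)\}$, uniformly in $m$. In all these
examples $\hat\mu(X)=Y$.
\end{theorem}

The condition on $s(X)$ can be met by breaking ties among predictions with
independent noise.

\subsection{Extension to exchangeable data}

Suppose the calibration set is drawn without replacement from a known library,
and the remaining units form the test pool. Then $\cD$ determines the test pool,
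so a rule can in effect use both. The upper bounds below accordingly hold for
thresholds that depend on \emph{all} the data, which covers interactive screening.
Write
\[
\nu=m/N,\qquad \psi(\nu)=\nu\log(1+1/\nu).
\]
The function $\psi$ increases from $0$ to $1$.

\begin{theorem}\label{thm:exfixed}
Suppose the data are exchangeable and the score is fixed and monotone. For
arbitrary random thresholds,
\[
\fdr\le q\,\min\big\{\log(1/q)+1,\ 2/\psi(\nu)\big\}.
\]
For each $q\in(0,1)$ there is an example with a scalar rule and
$\fdr\ge q\log(1/q)$.
\end{theorem}

For the clipped score, let $\fdp(\tau)$ be the false discovery proportion of
\cfbh\ at threshold $\tau$.

\begin{theorem}\label{thm:exclip}
Suppose the data are exchangeable and the score is clipped. Then
\[
\EE\Big[\sup_{\tau}\fdp(\tau)\Big]\le\frac{q\{\log(1/q)+4\}}{\psi(\nu)} .
\]
This bound is sharp in two senses.
\begin{enumerate}
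\item[(i)] Whenever $\nu\le q$, there is an example with a scalar rule and
$\fdr=1$.
\item[(ii)] Fix $\nu_0\in(0,\infty)$. As $n,m\to\infty$ with $\nu\to\nu_0$, the
limit inferior of the worst-case FDR over scalar rules is at least
$\{1-o(1)\}\,q\log(1/q)/\psi(\nu_0)$, where $o(1)$ vanishes as $q\to0$.
\end{enumerate}
\end{theorem}

For folds of equal size, the worst case is thus asymptotic to $q\log_2(1/q)$. For
a much larger test pool, it approaches the i.i.d.\ value $q\log(1/q)$. A large
calibration set gives no protection on its own: once $N\ge m/q$, every discovery
can be false.

\subsection{Corrected p-values and asymptotic power}\label{sec:correct}

Lowering the nominal level pays the worst-case price even when discoveries are
plentiful. An additive correction avoids this. For $k\le n$, let $T_k$ have the
beta-binomial law with $m$ trials and parameters $(k,N-k)$, and let $T_N=m$.

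\begin{prop}\label{prop:correct}
Run Algorithm~\ref{alg} with $\tilde p_j$ in place of $p_j$.
\begin{enumerate}
\item[(i)] For an integer $a\ge1$, let
\[
\tilde p_j=\kappa_a\Big(p_j+\frac{a-1}{N}\Big),\qquad
\kappa_a=a\sum_{l\ge a}\frac1{l^2}\le1+\frac1a .
\]
For i.i.d.\ data, a fixed monotone score and any rule, $\fdr\le q$.
\item[(ii)] For $\epsilon\in(0,1)$, let $Q_k$ be the $(1-\epsilon q/m)$-quantile
of $T_k$, and let
\[
\tilde p_j=\frac{1+Q_{Np_j}}{(1-\epsilon)m}.
\]
For exchangeable data and the clipped score, $\EE[\sup_\tau\fdp(\tau)]\le q$.
\end{enumerate}
Moreover, $\tilde p_j\le p_j+\delta$ for all $j$, with a deterministic $\delta$.
In (i), the choice $a=\lceil\sqrt n\rceil$ gives $\delta=O(n^{-1/2})$. In (ii),
the choice $\epsilon=1/(n\wedge m)$ gives
$\delta=O(\sqrt{\log m/(n\wedge m)})$ for fixed $q$.
\end{prop}

Suppose \cfbh\ at a level $q'<q$ selects $r\ge\delta m/(q-q')$ units. These units
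have $\tilde p_j\le q'r/m+\delta\le qr/m$, so the corrected procedure at level $q$
selects all of them. Consequently, when $\delta\to0$ and a positive fraction of
the pool is selected, the correction costs less than any fixed reduction of the
level.

\section{Numerical illustration}

Table~\ref{tab:num} evaluates the formulas for i.i.d.\ data; no simulation is
involved. The third row is the example of Section~\ref{sec:why} with $N=1/q$.
At each level shown, it exceeds the worst that any rule can do with a fixed score.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{l|c|c|c}
\hline
Nominal level $q$ & 0.05 & 0.1 & 0.2\\
\hline
Fixed score, exact worst case $\Phi(q)$ & 0.082 & 0.164 & 0.328\\
Clipped score, sample mean, lower bound on the worst case & 0.066 & 0.128 & 0.242\\
Clipped score, widest gap & 0.180 & 0.293 & 0.457\\
Clipped score, upper bound for all scalar rules & 0.300 & 0.530 & 0.922\\
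\hline
\end{tabular}
\caption{FDR with learned thresholds and i.i.d.\ data.}
\label{tab:num}
\end{table}

In our examples the excess error comes from BH cutoffs $q|\cR|/m$ of order $1/N$.
This regime occurs in practice. In the HIV screen of \citet{jin2023}, the
calibration and test folds have equal size and about $26$ compounds are selected
at $q=0.1$, so the cutoff is about $2.6/N$.

\section{Discussion}

A threshold given by an order statistic or a frontier can be computed from the
calibration data at no cost. For other rules, the cost is a factor of at most
$\pi^2/6$ with a fixed score and i.i.d.\ data. The clipped score needs more care,
particularly when the threshold is tuned against a small test pool, and
Proposition~\ref{prop:correct}(ii) then allows the threshold to be moved freely.

Our lower bounds are worst-case constructions, and we have not measured the
inflation on real data. Two theoretical questions also remain.
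Theorem~\ref{thm:clip} locates the worst case only to within $3q$. For the sample
mean, we do not know whether the inflation factor stays bounded as $q\to0$.

\appendix

\section{Technical proofs}\label{app}

\subsection{Preliminaries}

We use three standard properties of BH. Let $R_j\ge1$ be the number of selections
when $p_j$ is replaced by zero.
\begin{itemize}
\item[(B1)] $j\in\cR$ if and only if $p_j\le qR_j/m$, and then $|\cR|=R_j$.
Exactly $R_j-1$ of the other p-values are at most $qR_j/m$.
\item[(B2)] Moving p-values within $[0,q|\cR|/m]$ does not change $|\cR|$.
\item[(B3)] If $r$ p-values are at most $qr/m$, all of them are selected.
\end{itemize}
We also use the ballot theorem \citep{takacs1967}. If $\xi_1,\dots,\xi_l$ are
exchangeable nonnegative integers and $a\ge1$, then the walk with steps $\xi_i-1$
first reaches $-a$ at time $l$ with probability
\begin{equation}\label{eq:ballot}
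(a/l)\,\PP(\xi_1+\dots+\xi_l=l-a).
\end{equation}
Throughout, $G_1<G_2<\cdots$ are the points of a unit-rate Poisson process.
We write $U_{(1)}<\dots<U_{(n)}$ for the order statistics of $n$ independent
uniform variables, and set $U_{(N)}=1$.

\begin{lemma}\label{lem:unif}
Let $M_n=\max_{k\le N}NU_{(k)}/k$ and $M=\sup_{k\ge1}G_k/k$.
\begin{enumerate}
\item[(a)] For convex $\phi$,
$\EE\phi(NU_{(1)},\dots,NU_{(N)})\le\EE\phi(G_1,\dots,G_N)$.
\item[(b)] For every integer $a\ge1$, $\EE\sup_kG_k/(k+a-1)=\kappa_a$. In
particular $\EE M=\pi^2/6$.
\item[(c)] $M$ has the law of $\log(1/U)/(1-U)$ with $U$ uniform, and $M_n$ is
stochastically smaller than $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $(G_k/G_N)_{k\le N}$ has the law of $(U_{(k)})_{k\le N}$ and is
independent of $G_N$. Given this vector, the mean of $G_k$ is $NG_k/G_N$. Apply
Jensen's inequality.

(b) Let $\xi_i$ count the Poisson points in $((i-1)x,ix]$. The event
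$G_k>(k+a-1)x$ says that the walk is at or below $-a$ at time $k+a-1$. So the
supremum exceeds $x$ exactly when the walk reaches $-a$. By~\eqref{eq:ballot},
its mean is
\[
\sum_{l\ge a}\frac al\int_0^\infty e^{-lx}\frac{(lx)^{l-a}}{(l-a)!}\,dx
=\sum_{l\ge a}\frac a{l^2}.
\]

(c) By the law of large numbers, $M\ge1$. For $x>1$, the walk above reaches $-1$
with the extinction probability $\eta\in(0,1)$ of a Poisson$(x)$ branching
process, which solves $\log(1/\eta)=x(1-\eta)$. This gives the law of $M$, as in
\citet{cheliotis2019}. It remains to show $\PP(M_n>x)\le\eta$.

Apply~\eqref{eq:ballot} to the counts of uniform points in consecutive intervals
of length $z/N$. For $kz<N$, the probability that $k$ is the first index with
$U_{(k)}>kz/N$ is
\[
f_k(z)=\frac1k\binom n{k-1}\Big(\frac{kz}N\Big)^{k-1}\Big(1-\frac{kz}N\Big)^{N-k}.
\]
Hence $\PP(M_n>x)=\sum_{k<N/x}f_k(x)$, while $\sum_{k\le N}f_k(y)=1$ for $y<1$.
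Take $y=\eta x$. Then $\log(x/y)=x-y$, so the logarithmic mean of $x$ and $y$
equals one. It follows that $y<1$ and $(x+y)/2\ge1$. For $t=k/N<1/x$,
\[
\log\frac{f_k(x)}{\eta f_k(y)}
=k\log\frac xy-(N-k)\log\frac{1-ty}{1-tx}
=k\int_y^x\Big(1-\frac{1-t}{1-tz}\Big)dz .
\]
The integrand is concave in $z$ and nonpositive at the midpoint $(x+y)/2$, so the
integral is nonpositive. Thus $f_k(x)\le\eta f_k(y)$, and we sum over $k$.
\end{proof}

Consider a uniformly random word with $n$ calibration letters and $m$ test
letters. The number of test letters before the $k$-th calibration letter is
beta-binomial, and we denote it by $T_k$, with $T_N=m$. Put
$\lambda=\log(1+1/\nu)$, so that $\psi(\nu)=\nu\lambda$.

\begin{lemma}\label{lem:word}
\begin{enumerate}
\item[(a)] For nondecreasing convex $\phi$, $\EE\phi(\lambda T_k)\le\EE\phi(G_k)$.
\item[(b)] With $T^*=\max_{k\le N}T_k/k$, we have $\PP(T^*\ge x)\le\nu/x$ and
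$\EE T^*\le2/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The law of $T_k$ is Binomial$(m,U_{(k)})$. A binomial law is smaller in convex
order than the Poisson law with the same mean, and the expectation of a convex
function of a Poisson variable is convex in its mean. By
Lemma~\ref{lem:unif}(a), $T_k$ is therefore smaller in convex order than
Poisson$(\nu G_k)$. The latter is a sum of $k$ independent geometric variables,
each with the law of $\lfloor G_1/\lambda\rfloor$. It is thus stochastically
smaller than $G_k/\lambda$.

(b) The increments of $T_k$ are exchangeable, so $T_k/k$ is a backward martingale.
Doob's inequality gives $\PP(T^*\ge x)\le\EE(T_1-y)_+/(x-y)$ for $0\le y<x$. The
choice $y=0$ gives the first claim. For $x\ge1/\lambda$, the choice
$y=x-1/\lambda$ and part (a) give $\PP(T^*\ge x)\le e^{1-\lambda x}$. Integrating
gives the second claim.
\end{proof}

\begin{lemma}\label{lem:max}
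Let $L>0$ and $x\ge3$. Suppose random variables $W_{kl}$, indexed by pairs of
positive integers, satisfy
$\EE(W_{kl}-x)_+\le\EE\big(G_k/\max\{k,l/L\}-x\big)_+$. Then
$\EE\sup_{k,l}W_{kl}\le x+4.3\,Le^{-x}$.
\end{lemma}

\begin{proof}
We have $\sup W_{kl}\le x+\sum_{k,l}(W_{kl}-x)_+$. For $g>0$,
\[
\sum_{l\ge1}\Big(\frac g{\max\{k,l/L\}}-x\Big)_+
\le L\int_0^\infty\Big(\frac g{\max\{k,u\}}-x\Big)_+du
=Lg\log_+\frac g{kx}.
\]
Since $\EE[G_kf(G_k)]=k\,\EE f(G_{k+1})$,
\[
\EE\Big[G_k\log_+\frac{G_k}{kx}\Big]
=k\int_x^\infty\PP(G_{k+1}>kz)\,\frac{dz}z .
\]
Put $\rho=ze^{1-z}$. Bounding the Poisson probabilities by a geometric series, and
using $k^ke^{-k}/k!\le1/e$, gives
\[
\PP(G_{k+1}>kz)=\PP\{\mathrm{Poisson}(kz)\le k\}
\le\frac z{z-1}\cdot\frac{\rho^k}e .
\]
Summing over $k$, the integrand is at most $ze^{-z}/\{(z-1)(1-\rho)^2\}$. For
$z\ge3$ this is at most $1.5\,(1-3e^{-2})^{-2}e^{-z}\le4.3\,e^{-z}$.
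\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

Fix $j$. Condition on the other test units and on the multiset
$B=\{Z_1,\dots,Z_n,Z_{n+j}\}=\{z_1,\dots,z_N\}$. Then $Z_{n+j}=z_I$ with $I$
uniform on $\{1,\dots,N\}$. Let $c$ be one of the functions counted by $J(B)$, and
let $A_c$ be the event that $c_\cD=c$ and unit $j$ is null. Define
\[
v_i=V_c(z_i),\qquad \hat v_\ell=V_c(X_{n+\ell},c(X_{n+\ell})),\qquad
F(v)=\frac1N\sum_{i=1}^N\ind\{v_i\le v\}.
\]
Let $R^c$ be the number of BH selections when unit $j$ has p-value zero and each
$\ell\ne j$ has p-value $F(\hat v_\ell)$. It does not depend on $I$.

Suppose $A_c$ holds and $j\in\cR$. By monotonicity $v_I\le\hat v_j$, so
$p_j=F(\hat v_j)\ge F(v_I)$. If $\hat v_\ell\ge\hat v_j$, then
$p_\ell=F(\hat v_\ell)$. Otherwise both $p_\ell$ and $F(\hat v_\ell)$ are at most
$p_j$. By (B2), $|\cR|=R^c$. Hence
\[
\frac{\ind\{A_c,\ j\in\cR\}}{1\vee|\cR|}\le\frac{\ind\{F(v_I)\le qR^c/m\}}{R^c}.
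\]
The right side has conditional mean at most $q/m$. Summing over $c$ and $j$ proves
the upper bound.

For the converse, take each function $c$ counted by $J(B)$ and choose an index
$i(c)$ that produces it in the definition of $J(B)$. Set
$V_c(x,y)=\ind\{x\ne x_{i(c)}\}$, and set $V_c=0$ for all other $c$. When
$I=i(c)$, the test unit is null and has p-value $1/N=q$. These $J(B)$ events are
disjoint, so $\fdr\ge J(B)/N$. The upper bound gives equality. \qed

\subsection{Proof of Proposition~\ref{prop:mean}}

Condition on $B$ as above. Unit $z_i$ is null as a test unit exactly when
$y_i\le\bar y$, the mean outcome in $B$. In that case $\tau\ge\bar y$. So on the
null event, $Np_j\ge\#\{i\colon y_i\le\bar y,\ s(x_i)\le s(x_I)\}$. At most $Nt$
null indices $I$ make this count at most $Nt$, which proves the first claim.

For the second, fix an integer $C\ge2$. Let $X$ be uniform on $(0,1)$ and
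$s(x)=x$. Split $(0,1)$ at $1/N$, $1/(qN)$, $1/4$ and $3/4$ into intervals
$I_1,\dots,I_5$. On these intervals let $Y$ equal, respectively,
\[
-n,\qquad 1,\qquad -1/2,\qquad -C,\qquad 2C+1/2 .
\]
Let $D$ be the number of calibration points in $I_1$. Write $(1/q+E)/N$ for the
first calibration point beyond $1/(qN)$. As $n\to\infty$, the pair $(D,E)$
converges in law to independent Poisson$(1)$ and exponential variables, and
$\tau=-D+o_P(1)$.

We let $m\to\infty$ given $\cD$. The following statements hold outside a
calibration event whose probability vanishes as $n\to\infty$. If $D<C$, the units
in $I_4$ are null. The units in $I_5$ then have p-values at least $1/2-o_P(1)>q$,
and are never selected.

If $D=0$, the units in $I_1$ and $I_3$ are null and those in $I_2$ are not. Test
units to the left of $(1/q+E)/N$ have p-value $1/N$. Their limiting proportion
exceeds $1/(qN)$, so they are selected by (B3). True discoveries come only from
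$I_2$. Hence
\[
\liminf_{m\to\infty}\fdp\ge\frac{1+E}{1/q+E}=q+q(1-q)\frac E{1+qE}.
\]

If $1\le D<C$, the units in $I_2$ and $I_3$ are not null. Fix
$0<g<q/\{4(1-q)\}$. Test units with $X\le1/4+g$ have p-values at most
$g+o_P(1)<q(1/4+g)$, so they are selected. Hence
$\liminf_m\fdp\ge g/(1/4+g)$, which can be made arbitrarily close to $q$.

Apply Fatou's lemma, and then let $n\to\infty$ and $C\to\infty$. The supremum of
the FDR is at least $q+e^{-1}q(1-q)\,\EE[G_1/(1+qG_1)]$. By Jensen's inequality,
$\EE[G_1/(1+qG_1)]=\EE[1/(1+qG_2)]\ge1/(1+2q)$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\paragraph{Upper bound.}
Let $V_i=V(Z_i)$ have distribution function $F$, and let
$V_{(1)}\le\dots\le V_{(n)}$ be the calibration scores. The randomized probability
integral transform gives uniform order statistics with $F(V_{(k)}-)\le U_{(k)}$.
Let $t<1$ and $k=\lfloor Nt\rfloor$. If unit $j$ is null and $p_j\le t$, then
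$k\ge1$ and $V_{n+j}\le V(X_{n+j},c_j)<V_{(k)}$. Therefore, with $U_{(0)}=0$,
\begin{equation}\label{eq:cond}
\PP(Y_{n+j}\le c_j,\ p_j\le t\mid\cD)\le U_{(k)}\le tM_n .
\end{equation}
Given $\cD$, the count $R_j$ is independent of $Z_{n+j}$. By (B1)
and~\eqref{eq:cond} with $t=qR_j/m$, each test unit contributes at most $qM_n/m$
to $\EE[\fdp\mid\cD]$. Lemma~\ref{lem:unif} now gives
\[
\fdr\le\EE\min\{1,qM_n\}\le\EE\min\{1,qM\}=\Phi(q)\le\pi^2q/6 .
\]

\paragraph{Lower bound.}
Let $X$ be uniform on $(-1,1)$, and define
\begin{equation}\label{eq:model}
Y=2\cdot\ind\{X<0\},\qquad
V(x,y)=\begin{cases}x,&x\ge0,\\-1,&x<0,\ y<|x|,\\2,&x<0,\ y\ge|x|.\end{cases}
\end{equation}
This score is monotone. For $\tau\in[0,1]$, the null units are those with $X\ge0$,
and their p-values do not depend on $\tau$. A non-null test unit has p-value $1/N$
if $|X|>\tau$, and p-value $1$ otherwise.

Fix an integer $K$, a number $\epsilon>0$, and $N\ge2(1+\epsilon)K/q$. Let $2g_k$
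be the $k$-th smallest positive calibration covariate, or $1$ if there are fewer
than $k$. Given $\cD$, a test unit is null with p-value at most $k/N$ with
probability $g_k$. Let $\hat k$ maximize $g_k/k$ over $k\le K$, and set
\[
t=\frac{(1+\epsilon)\hat k}{qN},\qquad \omega=(t-g_{\hat k})_+,\qquad
\tau=1-2\omega .
\]
As $m\to\infty$, the proportion of p-values at most $\hat k/N$ tends to
$\omega+g_{\hat k}\ge t>\hat k/(qN)$. By (B3), these units are eventually all
selected. The proportion of test units that are true discoveries tends to
$\omega$. Hence, almost surely,
\[
\liminf_{m\to\infty}\fdp\ge\frac{g_{\hat k}}{\omega+g_{\hat k}}
=\min\Big\{1,\ \frac q{1+\epsilon}\max_{k\le K}\frac{Ng_k}k\Big\}.
\]
As $n\to\infty$, $(Ng_k)_{k\le K}$ converges in law to $(G_k)_{k\le K}$. Apply
Fatou's lemma, and then let $n\to\infty$, $K\to\infty$ and $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:clip}}

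\paragraph{Upper bound.}
The bound exceeds one for $q>1/e$, so let $q\le1/e$. After a monotone
transformation, $S_l=s(X_l)$ is uniform on $(0,1)$. Let $S_{(1)}<\dots<S_{(n)}$ be
the calibration values, and set $S_{(N)}=1$. Let $F_\sigma$ be the distribution
function of $Y$ given $S<\sigma$. For $1\le k\le i\le N$, define
\[
B_{ki}=\sup\Big\{F_{S_{(i)}}(y)\colon\
\#\{l\le n\colon S_l<S_{(i)},\ Y_l\le y\}\le k-1\Big\}.
\]
Given $S_{(i)}$, the $i-1$ calibration units with smaller $S_l$ have i.i.d.\
outcomes from $F_{S_{(i)}}$. So $B_{ki}$ is conditionally stochastically smaller
than the $k$-th smallest of $i-1$ uniform variables, read as $1$ when $k=i$.
Multiplying such an independent variable by $S_{(i)}$ gives the law of $U_{(k)}$.
By Lemma~\ref{lem:unif}(a), for nondecreasing convex $\phi$,
\begin{equation}\label{eq:two}
\EE\phi(NS_{(i)}B_{ki})\le\EE\phi(G_k),\qquad \EE\phi(iB_{ki})\le\EE\phi(G_k).
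\end{equation}

Fix $j$. Let $S'_{(1)}<\dots<S'_{(m-1)}$ be the values of the other test units,
set $S'_{(m)}=1$, and put $A=\max_{r\le m}mS'_{(r)}/r$. Then $A$ is independent of
$\cD$, and $\EE A\le\pi^2/6$ by Lemma~\ref{lem:unif}.

Condition on $\cD$ and the other test units. This fixes $\tau$, $R_j$ and
$k=\lfloor qNR_j/m\rfloor$. If $k=0$, unit $j$ cannot be selected. Otherwise let
$S_{(i)}$ be the $k$-th smallest value among the null calibration units, with
$i=N$ if there are fewer than $k$. Then $i\ge k$, and a test unit has p-value at
most $qR_j/m$ exactly when its value is below $S_{(i)}$. By (B1), unit $j$ is a
false discovery with conditional probability
$S_{(i)}F_{S_{(i)}}(\tau)\le S_{(i)}B_{ki}$.

We have two bounds on $m/R_j$. The definition of $k$ gives $m/R_j\le qN/k$. Also,
exactly $R_j-1$ other test values are below $S_{(i)}$, so
$S_{(i)}\le S'_{(R_j)}\le AR_j/m$. By symmetry in $j$, with $L=A/q$,
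\[
\fdr\le q\,\EE\max_{k\le i\le N}W_{ki},\qquad
W_{ki}=\min\Big\{\frac{NS_{(i)}B_{ki}}k,\ \frac{iB_{ki}}{i/L}\Big\}.
\]
By~\eqref{eq:two}, Lemma~\ref{lem:max} applies conditionally on $L$. Taking
$x=\log(1/q)+2$ gives
\[
\fdr\le q\big\{\log(1/q)+2+4.3\,e^{-2}\pi^2/6\big\}\le q\{\log(1/q)+3\}.
\]

\paragraph{Lower bounds.}
Let $X=Y$ be uniform on $(0,1)$ and $s(x)=-x$. Order the calibration outcomes as
$Y_{[1]}>\dots>Y_{[n]}$, with $Y_{[0]}=1$ and $Y_{[N]}=0$, and put
$\Delta_i=Y_{[i-1]}-Y_{[i]}$. Let $I$ maximize $\Delta_i$ over $i\le K$, and set
$\tau=Y_{[I-1]}-\epsilon\Delta_I$ for a small $\epsilon>0$. A test outcome in
$(Y_{[I]},\tau]$ is null and has p-value $1/N$. Recall that the largest of $K$
uniform spacings of $[0,1]$ has mean $h_K/K$, where $h_K=\sum_{i\le K}1/i$.

First take $m=1$ and $K=N=\lceil1/q\rceil$. Then $\fdr\ge(1-\epsilon)h_N/N$, and
\[
\frac{h_N}N\ge\frac{q\{\log(1/q)+1/2\}}{1+q}>q\log(1/q),
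\]
because $q\log(1/q)<1/2$. This gives the first example.

Now take any $m$, with $N=m/q$ and $K\le1/q-2$. Let $\mathcal E$ be the event that,
for every $1\le l\le m-1$, fewer than $l$ of $Y_{n+2},\dots,Y_{n+m}$ exceed
$Y_{[K+l]}$. A p-value is at most $qr/m=r/N$ only if the outcome exceeds
$Y_{[I+r-1]}\ge Y_{[K+r-1]}$. Thus $|\cR|\le1$ on $\mathcal E$. The relative
lengths of the first $K$ gaps are independent of $(Y_{[k]})_{k\ge K}$ and of the
test data. By symmetry among the test units,
\[
\fdr\ge m(1-\epsilon)\,\EE[\Delta_I\ind_{\mathcal E}]
=m(1-\epsilon)\frac{h_K}K\,\PP(Y_{n+1}>Y_{[K]},\ \mathcal E).
\]
The event $Y_{n+1}>Y_{[K]}$ has probability $K/N$. It is independent of the other
test units and of the decreasing order statistics $Y'_{[k]}$ of
$Y_1,\dots,Y_{n+1}$, and on this event $Y_{[K+l]}=Y'_{[K+l+1]}$. Note that
$l/(K+l+1)\ge1/(K+2)$. Lemma~\ref{lem:word}(b), with $n+1$ calibration letters and
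$m-1$ test letters, shows that $\mathcal E$ fails with conditional probability at
most $(K+2)(m-1)/(N+1)\le(K+2)q$. Therefore
\[
\fdr\ge(1-\epsilon)\,q\,h_K\{1-(K+2)q\}.
\]
For small $q$, take $\epsilon=q$ and $K=\lfloor1/\{q\log(1/q)\}\rfloor$. The
remaining values of $q$ are absorbed in the $O(1)$ term. \qed

\subsection{Proof of Theorem~\ref{thm:exfixed}}

\paragraph{Upper bound.}
List all units by increasing $V(Z_i)$, breaking ties at random. By
exchangeability, their calibration and test labels form a uniformly random word.
If $\cR\ne\varnothing$, put $k=\lfloor q|\cR|/\nu\rfloor\ge1$. As in
Appendix~\ref{app:fixed}, every false discovery has $V_{n+j}<V_{(k)}$, whatever the
thresholds are. So $\fdp\le T_k/|\cR|\le qT^*/\nu$. Lemma~\ref{lem:word}(b) gives
$\fdr\le2q/\psi(\nu)$, and also
$\fdr\le\int_0^1\min\{1,q/u\}\,du=q\{\log(1/q)+1\}$.

\paragraph{Lower bound.}
Draw i.i.d.\ data from~\eqref{eq:model}. Let $p_{\min}$ be the smallest p-value
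among test units with $X\ge0$, and put $r=\lceil mp_{\min}/q\rceil$. Choose
$\tau\in[0,1]$ so that exactly $r-1$ test units have $X<-\tau$. If this is
impossible, or $p_{\min}$ is undefined, set $\tau=1$.

Outside the exceptional case, (B3) shows that at least one null unit is selected,
along with exactly $r-1$ non-null units. So $\fdp\ge1/r$. Let $n\to\infty$ and then
$m\to\infty$. Then $mp_{\min}$ converges in law to $G_1$, and the exceptional case
has vanishing probability. The limit inferior of the FDR is at least
\[
\EE\frac1{\lceil G_1/q\rceil}=(e^q-1)\log\frac1{1-e^{-q}}>q\log(1/q).
\]
Fix $n$ and $m$ for which the FDR exceeds $q\log(1/q)$. Condition on the unordered
set of all $n+m$ units, at a value where the conditional FDR is at least this
large. The conditional law is exchangeable. Under it, $\cD$ determines the
unordered test data and hence $\tau$, so $\tau$ is a scalar rule. \qed

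\subsection{Proof of Theorem~\ref{thm:exclip}}

The next lemma controls the false discoveries at all thresholds at once. Rank the
$n+m$ units by increasing $s(X_i)$, breaking ties at random. At every threshold,
the p-values are nondecreasing along this ranking, so $\cR$ consists of the first
$|\cR|$ test units.

\begin{lemma}\label{lem:resort}
Suppose the data are exchangeable. There are random variables $T_{r,k}$, for
$0\le r<m$ and $1\le k\le N$, such that $T_{r,k}$ has the law of $T_k$ and the
following holds for every $\tau$. If the $(r+1)$-th test unit has clipped p-value
at most $k/N$, then at most $T_{r,k}$ of the first $r$ test units are null.
\end{lemma}

\begin{proof}
Condition on the ranked list of units without their labels. The labels form a
uniformly random word. Let $i$ be the position of its $(r+1)$-th test letter.
Re-sort the first $i-1$ units by increasing outcome, breaking ties by rank.

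This applies to the first $i-1$ letters a permutation that depends only on $i$,
and it leaves $i$ unchanged. It is therefore a bijection on words, and the new word
is again uniform. Let $T_{r,k}$ be the number of its test letters before its $k$-th
calibration letter, with $T_{r,N}=m$.

For any $\tau$, the null units among the first $i-1$ form an initial segment of the
new word. If the p-value is at most $k/N$, this segment has at most $k-1$
calibration letters. It then has at most $T_{r,k}$ test letters.
\end{proof}

\paragraph{Upper bound.}
If $q>1/e$, the bound exceeds one. The same is true if $\nu\le q$, since then
$\psi(\nu)\le q\log(1+1/q)$. So assume $q\le1/e$ and $\nu>q$. Put
$d=\lceil\nu\rceil$ and $L=\nu/(qd)$.

Suppose that $R\ge1$ units are selected at some threshold. Let
$k=\lfloor qR/\nu\rfloor\ge1$ and $l=\lfloor(R-1)/d\rfloor$. The $(dl+1)$-th test
unit is selected, so its p-value is at most $k/N$. By Lemma~\ref{lem:resort},
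there are at most $d+T_{dl,k}$ false discoveries, and at most $d$ if $l=0$. Also
$R\ge\max\{\nu k/q,dl\}=(\nu/q)\max\{k,l/L\}$. Hence
\[
\sup_\tau\fdp(\tau)\le\frac q{\psi(\nu)}
\Big\{d\lambda+\max_{k,l\ge1}\frac{\lambda T_{dl,k}}{\max\{k,l/L\}}\Big\},
\]
where the maximum runs over $k\le N$ and $dl<m$, and is zero if there are no such
indices. Apply Lemmas~\ref{lem:word}(a) and~\ref{lem:max} with
$x=\max\{3,\log L+2\}$. Since $4.3e^{-2}<0.6$, the braces have mean at most
$d\lambda+x+0.6$.

If $\nu\ge1$, then $d\lambda\le(\nu+1)\log(1+1/\nu)\le2\log2<1.4$ and
$x\le\log(1/q)+2$. If $q<\nu<1$, then $d=1$ and
\[
\lambda+x=\max\Big\{3+\log\Big(1+\frac1\nu\Big),\ 2+\log\frac{1+\nu}q\Big\}
\le\log(1/q)+3+\log(1+q),
\]
where $\log(1+q)<0.4$. In both cases $d\lambda+x+0.6\le\log(1/q)+4$.

\paragraph{Sharpness.}
Let the outcomes be a uniformly random ordering of $\{1,\dots,n+m\}$, with $X=Y$
and $s(x)=-x$.

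For (i), let $\tau$ be the largest value missing from the calibration data. Every
test unit is null, and the largest has p-value $1/N\le q/m$. So $\fdp=1$.

For (ii), order the calibration outcomes as $Y_{[1]}>Y_{[2]}>\cdots$, with
$Y_{[0]}=n+m+1$. Then $\xi_i=Y_{[i-1]}-Y_{[i]}-1$ counts the test units in the
$i$-th gap. Fix $\epsilon\in(0,1)$. Let $I$ maximize $\xi_i$ over
$(1+\epsilon)/q\le i\le(1+2\epsilon)/q$, and set $\tau=Y_{[I-1]}-1/2$.

The $\Sigma=\xi_1+\dots+\xi_I$ test units above $Y_{[I]}$ have p-value $1/N$.
Exactly $\xi_I$ of them are null, as are all lower test units. By (B3),
$\fdp\ge\xi_I/\Sigma$ whenever $\Sigma\ge\nu/q$.

Let $n,m\to\infty$ with $\nu\to\nu_0$, and put $\lambda_0=\log(1+1/\nu_0)$. The
finitely many $\xi_i$ involved converge in law to independent geometric variables
with mean $\nu_0$ and $\PP(\xi_i\ge t)=e^{-\lambda_0t}$ for integers $t\ge0$. For
these variables, with probability tending to one as $q\to0$,
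\[
(1+\epsilon/2)\frac{\nu_0}q\le\Sigma\le(1+3\epsilon)\frac{\nu_0}q,\qquad
\xi_I\ge(1-\epsilon)\frac{\log(1/q)}{\lambda_0}.
\]
The first statement is the law of large numbers. The second holds because each of
about $\epsilon/q$ independent variables reaches that level with probability at
least $e^{-\lambda_0}q^{1-\epsilon}$. On this event,
\[
\fdp\ge\frac{1-\epsilon}{1+3\epsilon}\cdot\frac{q\log(1/q)}{\psi(\nu_0)} .
\]
Since $\epsilon$ is arbitrary, (ii) follows. \qed

\subsection{Proof of Proposition~\ref{prop:correct}}

(i) Put $b_k=\kappa_a(k+a-1)$, so that $\tilde p_j=b_{Np_j}/N$. The argument
for~\eqref{eq:cond}, applied to the largest $k$ with $b_k\le Nt$, gives
\[
\PP(Y_{n+j}\le c_j,\ \tilde p_j\le t\mid\cD)\le t\max_{k\le N}NU_{(k)}/b_k .
\]
By (B1) and Lemma~\ref{lem:unif}(a,b), $\fdr\le q\,\EE\sup_kG_k/b_k=q$. Comparing
the series with an integral gives $\kappa_a\le1+1/a$. Hence
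$\tilde p_j-p_j\le1/a+2a/N$, which yields the stated $\delta$.

(ii) For $1\le r\le m$, let $k(r)$ be the largest $k$ with
$1+Q_k\le(1-\epsilon)qr$, if there is one. By a union bound, with probability at
least $1-\epsilon q$ we have $T_{r-1,k(r)}\le Q_{k(r)}$ for all such $r$.

Suppose this event holds and $r\ge1$ units are selected at some threshold. Since
$Q_k$ is nondecreasing, they are the first $r$ test units, and the last of them has
$p_j\le k(r)/N$. By Lemma~\ref{lem:resort}, at most
$1+Q_{k(r)}\le(1-\epsilon)qr$ of them are null. Therefore
$\EE[\sup_\tau\fdp(\tau)]\le(1-\epsilon)q+\epsilon q=q$.

Finally, represent $T_k$ as Binomial$(m,U_{(k)})$. Hoeffding's inequality gives
$\PP(U_{(k)}>k/N+u)\le e^{-2nu^2}$ and $\PP(T_k/m>U_{(k)}+u)\le e^{-2mu^2}$. With
$\ell=\log\{2m/(\epsilon q)\}$, it follows that
\[
\frac{Q_k}m\le\frac kN+\sqrt{\frac\ell{2n}}+\sqrt{\frac\ell{2m}} .
\]
Taking $\epsilon=1/(n\wedge m)$ gives the stated $\delta$. \qed

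\end{document}
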